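\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Xb}{\overline{\mathcal{X}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Mf}{\mathcal{M}_f}
\newcommand{\ispd}{$\int$s.p.d.}
\setlist[enumerate]{label=(\roman*),noitemsep}

\title{Powers of Characteristic Kernels:\\ Sharp Conditions for Metrising Weak Convergence\\ on Completely Regular Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A characteristic kernel $k$ defines a metric $d_k$ on probability measures. Simon-Gabriel and Sch\"olkopf claimed that on a locally compact space this metric induces weak convergence whenever $k$ is bounded and continuous, and asked about Polish spaces. The claim is now known to fail in both settings, and its published correction needs local compactness and decay at infinity. We drop both assumptions and answer three questions.
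\begin{enumerate}[label=(\Roman*)]
\item Does a fixed power of $1+k$ metrise weak convergence?
\item What is the smallest such power?
\item Which other functions of $k$ have the same effect?
\end{enumerate}
We show that if $k$ is a bounded characteristic kernel on any completely regular Hausdorff space, then $(1+k)^4$ metrises weak convergence if and only if $k$ is continuous and generates the topology of the space. If $k(x,x)=1$ for all $x$, the third power suffices. Both exponents are optimal on every non-compact separable metric space. We then determine all power series with non-negative coefficients that can replace these powers, for integrally strictly positive definite kernels and for normalised characteristic kernels. The answers depend on the parities of the exponents and on a M\"untz condition.
\end{abstract}

\section{Introduction}

The kernel metric $d_k$, or maximum mean discrepancy, compares two probability measures through their means in a reproducing kernel Hilbert space (RKHS) $\HH_k$. The kernel is called \emph{characteristic} when $d_k(P,Q)=0$ forces $P=Q$. An algorithm that minimises $d_k$ needs more than this. It needs $d_k(P_j,P)\to0$ to force the narrow\footnote{Outside the title and the abstract we say \emph{narrow} for the weak convergence of probability theory, because weak topologies of Hilbert spaces will also appear.} convergence of $P_j$ to $P$.

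The metrisation theorem of \citet[Theorem~12 of the journal version]{SS18} asserts that the two requirements are equivalent for bounded continuous kernels on locally compact spaces. Its authors single out the extension to Polish spaces as their main open question. \citet{CO22} found a counterexample on a Polish space, and \citet{SBSM23} showed that the theorem already fails on $\R^d$. They also corrected it: if the space is locally compact and non-compact, and all functions of $\HH_k$ vanish at infinity, then $k$ metrises the narrow topology if and only if (iff) it is continuous and integrally strictly positive definite (\ispd). This correction says nothing about an infinite-dimensional Banach space, where no non-zero continuous function vanishes at infinity.

We repair the theorem in another direction. We keep its hypothesis that $k$ be characteristic, impose nothing at infinity, and raise the kernel to a fixed power. Corollary~\ref{cor:four} states that on every completely regular Hausdorff space, hence on every Polish and every locally compact one,
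\begin{quote}
\emph{if $k$ is bounded and characteristic, then $(1+k)^4$ metrises the narrow topology iff $k$ is continuous and $\HH_k$ generates the topology of the space.}
\end{quote}
The last condition concerns points only, and the new kernel is as easy to evaluate as the old one. More generally, if $(1+k)^c$ is characteristic, then the power $2c+2$ works, and so does $2c+1$ when $k$ is normalised (Theorem~\ref{thm:main}). Theorem~\ref{thm:sharp} shows that these exponents cannot be lowered on any non-compact separable metric space. The harder implication extends to unbounded kernels (Proposition~\ref{prop:unbounded}).

A small example explains the number four. The probability measures
\begin{equation}\label{eq:five}
\mu=\tfrac12\delta_{-1}+\tfrac12\delta_{1},\qquad \nu=\tfrac18\delta_{-2}+\tfrac34\delta_0+\tfrac18\delta_2
\end{equation}
have the same moments up to degree three. Now let $\pm1$ be the features of two points of the space, and let $0,\pm2$ be features that are only approached at infinity. The first moment identifies the measures on $\{\pm1\}$, which is all that a characteristic kernel has to do. But it takes the polynomial $(t^2-1)^2$ to tell $\mu$ from $\nu$. Our main theorem says that degree four is enough for every kernel and every measure.

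One may also ask which functions $q$ can replace $(1+t)^4$. Theorem~\ref{thm:class} gives the complete list for three classes of kernels, and Table~\ref{tab} summarises the results.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}p{2.7cm}p{7.4cm}p{1.7cm}p{2cm}@{}}
\toprule
Class of kernels & Condition on the set $S$ of exponents of $q$ & Example & Proof\\
\midrule
bounded, characteristic & $S\supset\{1,2,3,4\}$ is sufficient, and $\#S\ge4$ is necessary & $(1+t)^4$ & Th.~\ref{thm:main}, \ref{thm:sharp}\\
bounded, \ispd & iff $\sum_{n\in S\text{ odd}}1/n=\infty$, or $S$ contains an odd number, an even number $\ne\min S$ and a number $\geq4$ & $t+t^4$ & Th.~\ref{thm:class}(i)\\
normalised, \ispd & iff $S$ contains infinitely many odd numbers, or an odd number, an even number and a number $\geq3$ & $t^2+t^3$ & Th.~\ref{thm:class}(ii)\\
normalised, characteristic & iff $S$ contains an even number and an odd number $\ge3$ & $t^2+t^3$ & Th.~\ref{thm:class}(iii)\\
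\bottomrule
\end{tabular}
\caption{\label{tab}Conditions under which $q(k)$ metrises the narrow topology for every compatible kernel $k$ of a given class, on a non-compact separable metric space. Sufficiency holds on all completely regular Hausdorff spaces. The constant term of $q$ is not counted in $S$.}
\end{table}

Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:moment} translates metrisation into a moment problem. Section~\ref{sec:powers} answers (I) and (II), and Section~\ref{sec:series} answers (III). Section~\ref{sec:concl} discusses earlier work and what remains open. The longer proofs are in Appendix~\ref{app:proofs}, and the classical results we use are stated in Appendix~\ref{app:back}.

\section{Definitions and Notations}\label{sec:def}

\paragraph{Input space and measures.} Throughout, $\X$ is a completely regular Hausdorff space and $\N=\{0,1,2,\dots\}$. We write $\Mf$ for the finite signed Radon measures on $\X$, $\PP$ for the probability measures among them, and $\eta(f)=\int f\,d\eta$. On a Polish space, $\PP$ contains every Borel probability measure. The \emph{narrow topology} on $\PP$ is that of pointwise convergence on bounded continuous functions.

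\paragraph{Kernels.} A kernel is a real symmetric positive semi-definite function $k$ on $\X\times\X$ such that each $\varphi(x):=k(\cdot,x)$ is a Borel function. (A complex kernel induces the same semi-metric on $\PP$ as its real part.) It is \emph{normalised} if $k(x,x)=1$ for all $x$. If $k$ is bounded, the embedding $\Phi_k(\eta)\in\HH_k$ of $\eta\in\Mf$ is the Riesz representer of $f\mapsto\eta(f)$, and $d_k(P,Q)=\|\Phi_k(P-Q)\|_k$. The kernel is \emph{characteristic} if $\Phi_k$ is injective on $\PP$, and \ispd\ if $\Phi_k$ is injective on $\Mf$. By the Jordan decomposition, $k$ is characteristic iff $\Phi_k$ is injective on the measures of total mass zero. We say that $k$ \emph{metrises the narrow topology} if $d_k$ induces this topology on $\PP$.

\paragraph{Compatible kernels.} We call $k$ \emph{compatible} if it is continuous and the topology of $\X$ is the coarsest one that makes all $f\in\HH_k$ continuous. For a bounded continuous kernel this means that, for nets,
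\[
k(x_\alpha,y)\to k(x,y)\ \text{ for all } y\in\X\quad\Longrightarrow\quad x_\alpha\to x ,
\]
because each $f\in\HH_k$ is a uniform limit of linear combinations of the $k(\cdot,y)$.

\paragraph{Transforms.} A \emph{transform} is a power series $q(t)=\sum_{n\ge0}a_nt^n$ with all $a_n\ge0$. We take $q$ entire, except that $\sum a_n<\infty$ is enough when $q$ is only applied to normalised kernels. These are exactly the continuous functions that send all kernels, respectively all normalised kernels, to kernels \citep{Sch42,Rud59}. The \emph{set of exponents} of $q$ is $S=\{n\ge1: a_n>0\}$. By the sum and product rules of \citet{Aro50},
\begin{equation}\label{eq:aron}
n\in S,\ f_1,\dots,f_n\in\HH_k\quad\Longrightarrow\quad f_1\cdots f_n\in\HH_{q(k)}\quad\text{and}\quad a_n\,d_{k^n}^2\le d_{q(k)}^2 .
\end{equation}

\paragraph{Moments.} A \emph{ball} $B$ is a closed ball centred at the origin of a separable real Hilbert space. It carries the weak topology, in which it is compact and metrisable. Let $\Pi_1$ be the space of continuous linear forms, seen as functions on $B$. Let $\Pi_n$ be the span of the products of $n$ such forms, with $\Pi_0=\R$, and let $\Pi_{\le n}=\Pi_0+\dots+\Pi_n$. By polarisation, $\Pi_n$ is spanned by the powers $f^n$, $f\in\Pi_1$. For Borel probability measures $\mu,\nu$ on $B$ we put
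\[
N(\mu,\nu)=\{n\in\N:\ \mu(v)=\nu(v)\text{ for all }v\in\Pi_n\}.
\]
By the Stone--Weierstrass theorem, a finite signed measure on $B$ that annihilates every $\Pi_n$ is zero. In particular, $N(\mu,\nu)=\N$ implies $\mu=\nu$.

\section{Metrisation as a Moment Problem}\label{sec:moment}

We first isolate the role of compatibility. We then show that a failure of metrisation produces two measures with equal moments, and that two such measures produce a failure of metrisation.

\subsection{Why Compatible Kernels?}

The following two lemmas are proved in Appendices~\ref{app:easy} and~\ref{app:lecam}. Part (i) of the first is standard. The second is a form of a classical fact \citep{LeC57,BK10}.

\begin{lemma}\label{lem:easy}
Let $k$ be a bounded kernel and $q$ a transform.
\begin{enumerate}
\item If $k$ is continuous, then every narrowly convergent net in $\PP$ converges to the same limit for $d_{q(k)}$.
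\item If $S$ contains an odd number and $q(k)$ metrises the narrow topology, then $k$ is compatible.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:lecam}
Let $k$ be compatible and $P,P_1,P_2,\ldots\in\PP$. Suppose that, for all $r\ge1$ and $f_1,\dots,f_r\in\HH_k$, the law of $(f_1,\dots,f_r)$ under $P_j$ converges narrowly to its law under $P$. Then $P_j\to P$ narrowly.
\end{lemma}

\subsection{From Kernels to Moments}

\begin{proposition}[Reduction]\label{prop:reduce}
Let $k$ be bounded and compatible, and suppose that $q(k)$ does not metrise the narrow topology. Then there are probability measures $\mu\ne\nu$ on a ball $B$ such that $S\subset N(\mu,\nu)$ and the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $c\geq1$ and $(1+k)^c$ is characteristic, then $\Pi_{\le c}$ is dense in $L^2(\mu)$.
\item If $k$ is \ispd, then $\Pi_1$ is dense in $L^p(\mu)$ for all $1\le p<\infty$.
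\item If $k$ is normalised, then $B$ is the unit ball and $\mu$ is carried by the unit sphere.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:easy}(i), the identity of $\PP$ is not continuous from the semi-metric $d_{q(k)}$ to the narrow topology. So some sequence $P_j$ tends to some $P$ for $d_{q(k)}$ but not narrowly. All these measures are carried by one $\sigma$-compact set. The norm-continuous map $\varphi$ sends this set into a separable closed subspace of $\HH_k$. Let $B$ be the ball of radius $\sup_x k(x,x)^{1/2}$ in that subspace, and let $\mu_j,\mu$ be the images of $P_j,P$ under $\varphi$. This gives (c).

Since $f(x)=\langle f,\varphi(x)\rangle_k$, Lemma~\ref{lem:lecam} shows that $\mu_j$ does not converge narrowly to $\mu$ on $B$. By compactness, a subsequence converges to some $\nu\ne\mu$. If $n\in S$ and $v\in\Pi_n$, then $v$ is continuous on $B$, and $\mu_j(v)\to\mu(v)$ by \eqref{eq:aron}. Hence $S\subset N(\mu,\nu)$.

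For $h\in L^1(\mu)$, let $\eta=(h\circ\varphi)P\in\Mf$. If $h$ annihilates $\Pi_{\le c}$, then $\eta$ annihilates $1$ and every $(1+k(\cdot,y))^c$, so $\eta=0$ under the hypothesis of (a). If $h$ annihilates $\Pi_1$, then $\Phi_k(\eta)=0$, so $\eta=0$ under the hypothesis of (b). In both cases $h=0$, and density follows from the Hahn--Banach theorem.
\end{proof}

\subsection{From Moments to Kernels}

Conversely, we can place $\mu$ inside $\X$ and $\nu$ at infinity. The construction is in Appendix~\ref{app:realise}.

\begin{proposition}[Realisation]\label{prop:realise}
Let $\X$ be separable, metrisable and non-compact. Let $\mu,\nu$ be probability measures on $\R^d$, carried respectively by a finite set $A$ and by a compact set $Z$ disjoint from $A$. Suppose that $S\subset N(\mu,\nu)$. Then there is a bounded compatible kernel $k$ on $\X$ such that $q(k)$ does not metrise the narrow topology and the following hold.
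\begin{enumerate}[label=(\alph*)]
\item If $c\ge1$ and every function on $A$ is the restriction of a polynomial of degree at most $c$, then $(1+k)^c$ is characteristic.
\item If $A$ is linearly independent, then $k$ is \ispd
\item If $A\cup Z$ lies in the unit sphere, then $k$ is normalised.
\end{enumerate}
\end{proposition}

\section{Powers of a Characteristic Kernel}\label{sec:powers}

A characteristic kernel lets us approximate any bounded Borel function in $L^2(P)$. The difficulty is that the approximation may be poor in $L^2(P_j)$. We overcome it by approximating resolvents $1/(f-z)$. For these, the error is bounded at every point by a polynomial of low degree in $f$ and the approximant.

\subsection{When Does \texorpdfstring{$(1+k)^n$}{(1+k)\^{}n} Metrise the Narrow Topology?}

The next lemma adapts the determinacy argument of \citet{Rie23} for the moment problem on the line.

\begin{lemma}\label{lem:resolvent}
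Let $P,P_1,P_2,\dots$ be probability measures on a measurable space, and let $f$ be a real measurable function. Let $D$ be a vector space of real measurable functions that contains $1$ and is a dense subspace of $L^2((1+f^2)P)$. Suppose that, for all $g\in D$ and $l\in\{0,1,2\}$, the function $f^lg^2$ is integrable for all these measures and $P_j(f^lg^2)\to P(f^lg^2)$. Then the law of $f$ under $P_j$ converges narrowly to its law under $P$.
\end{lemma}

\begin{proof}
By polarisation, $P_j(f^lgh)\to P(f^lgh)$ for $g,h\in D$ and $l\le2$. Fix $z\in\mathbb C\setminus\R$ and $\epsilon>0$, and put $r=1/(f-z)$. Since $|f-z|^2$ is at most a constant times $1+f^2$, there is $g\in D+iD$ such that
\[
w:=|(f-z)g-1|^2=|f-z|^2\,|g-r|^2
\]
satisfies $P(w)<\epsilon^2$. Expanding the first expression for $w$ shows that $P_j(w)\to P(w)$. We also have $P_j(g)\to P(g)$. The second expression gives $|g-r|\le\sqrt w/|\mathrm{Im}\,z|$ everywhere. By the Cauchy--Schwarz inequality,
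\[
\limsup_j|P_j(r)-P(r)|\le 2\epsilon/|\mathrm{Im}\,z| .
\]
So the Stieltjes transforms of the laws converge at every non-real $z$, which implies their narrow convergence.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $\mu,\nu$ be probability measures on a ball $B$, with $\Pi_{\le c}$ dense in $L^2(\mu)$. Then $\mu=\nu$ in each of the following cases.
\begin{enumerate}
\item $\{1,\dots,2c+2\}\subset N(\mu,\nu)$.
\item $\{1,\dots,2c+1\}\subset N(\mu,\nu)$, $B$ is the unit ball and $\mu$ is carried by the unit sphere.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply Lemma~\ref{lem:resolvent} with $P=\mu$, $P_j=\nu$, $D=\Pi_{\le c}$ and any $f\in\Pi_1$. Then $f$ has the same law under $\mu$ and $\nu$. Hence $N(\mu,\nu)=\N$.

(ii) The same argument applies once we know that $\nu(f^2g^2)=\mu(f^2g^2)$ for all $g\in\Pi_{\le c}$ and all linear forms $f$ of norm one. For $h\in\Pi_{\le c}$,
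\[
\nu(f^2g^2)\ \ge\ 2\nu(fgh)-\nu(h^2)\ =\ 2\mu(fgh)-\mu(h^2).
\]
Letting $h\to fg$ in $L^2(\mu)$ gives $\nu(f^2g^2)\ge\mu(f^2g^2)$. Complete $f$ to an orthonormal basis $(f_i)$ of linear forms, so that $\sum_if_i(z)^2=\|z\|^2$. The inequality holds for each $f_i$, while
\[
\sum_i\nu(f_i^2g^2)\le\nu(g^2)=\mu(g^2)=\sum_i\mu(f_i^2g^2).
\]
So it is an equality for each $f_i$, and in particular for $f$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Powers and Metrisation]\label{thm:main}
Let $k$ be a bounded kernel on a completely regular Hausdorff space, and suppose that $(1+k)^c$ is characteristic for some integer $c\ge1$. Let $n\ge2c+2$, or $n\ge2c+1$ if $k$ is normalised. Then $(1+k)^n$ metrises the narrow topology iff $k$ is compatible. The same holds for $q(k)$ whenever $S\supset\{1,\dots,n\}$.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:easy}(ii). If $k$ were compatible and metrisation failed, Proposition~\ref{prop:reduce} would give measures $\mu\ne\nu$ contradicting Lemma~\ref{lem:flat}.
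\end{proof}

Since $d_{1+k}=d_k$ on $\PP$, the case $c=1$ reads as follows.

\begin{corollary}[Fourth Powers]\label{cor:four}
If $k$ is bounded and characteristic, then $(1+k)^4$ metrises the narrow topology iff $k$ is compatible. If $k$ is also normalised, the same holds for $(1+k)^3$.
\end{corollary}

\subsection{Can the Exponents Be Lowered?}

On a compact space, a continuous characteristic kernel already metrises the narrow topology \citep[Theorem~7]{SBSM23}. On every other separable metric space the exponents above are optimal. Without normalisation, even the number of terms is optimal, whatever their degrees.

\begin{theorem}[Optimality]\label{thm:sharp}
Let $\X$ be separable, metrisable and non-compact, let $c\ge1$, and let $q$ be a transform with $\#S\le2c+1$. There is a bounded compatible kernel $k$ on $\X$ such that $(1+k)^c$ is characteristic and $q(k)$ does not metrise the narrow topology. If $q$ has degree at most $2c$, then $k$ can be taken normalised.
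\end{theorem}

\begin{proof}
Enlarge $S$ to a set $S'$ of exactly $2c+1$ positive integers. Consider the matrix $(t^n)$ with rows indexed by $n\in S'\cup\{0\}$ and columns by $t\in\{1,\dots,2c+3\}$, both in increasing order. Deleting column $t$ leaves a generalised Vandermonde determinant $\Delta_t>0$, and cofactor expansion gives
\[
\sum_t(-1)^t\Delta_t\,t^n=0\qquad(n\in S'\cup\{0\}).
\]
Let $\mu$ and $\nu$ be the probability measures proportional to $\Delta_t$ on the even and on the odd nodes respectively. The equation for $n=0$ shows that their normalising constants agree, so $S\subset N(\mu,\nu)$. There are $c+1$ even nodes, so Proposition~\ref{prop:realise}(a) applies.

For the last assertion, take the uniform measures on two disjoint regular $(2c+1)$-gons of the circle $\theta\mapsto(1,\cos\theta,\sin\theta)/\sqrt2$ in $\R^3$. Both annihilate $e^{il\theta}$ for $0<|l|\le2c$, so their moments agree up to degree $2c$. Trigonometric polynomials of degree at most $c$ interpolate any data at $2c+1$ points. Parts (a) and (c) of Proposition~\ref{prop:realise} conclude.
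\end{proof}

\subsection{Unbounded Kernels}

Lemma~\ref{lem:resolvent} does not need boundedness. For a continuous kernel $k$, put $\omega(x)=(1+k(x,x))^{1/2}$ and $\PP_n=\{P\in\PP:P(\omega^n)<\infty\}$. The embedding of $(1+k)^n$ is defined on $\PP_n$ as before.

\begin{proposition}\label{prop:unbounded}
Let $k$ be compatible but possibly unbounded. Suppose that the embedding of $(1+k)^c$ is injective on $\PP_c$, and let $n\ge2c+2$. Then convergence in $\PP_n$ for $d_{(1+k)^n}$ implies narrow convergence.
\end{proposition}

\begin{proof}
Let $P_j\to P$ for this semi-metric, and let $f\in\HH_k$. Let $D$ be the span of $1$ and of the products of at most $c$ functions of $\HH_k$. Then $|f|$ is at most a multiple of $\omega$, and for $g\in D$, $|g|$ is at most a multiple of $\omega^c$. Suppose that $h$ is orthogonal to $D$ in $L^2((1+f^2)P)$. By the Cauchy--Schwarz inequality, $\eta=h(1+f^2)P$ satisfies $|\eta|(\omega^c)<\infty$. It annihilates $1$ and every $(1+k(\cdot,y))^c$. If $\eta$ were not zero, its normalised positive and negative parts would be distinct elements of $\PP_c$ with the same embedding. So $D$ is dense.

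By \eqref{eq:aron}, Lemma~\ref{lem:resolvent} now applies to every $f\in\HH_k$. The Cram\'er--Wold theorem and Lemma~\ref{lem:lecam} conclude.
\end{proof}

\section{Which Transforms Give Metrisation?}\label{sec:series}

For \ispd\ kernels most terms of $(1+k)^4$ are superfluous, and for normalised kernels some are. We now determine exactly which sets of exponents suffice.

\subsection{The Classification}

Say that a transform $q$ is \emph{metrising} for a class of kernels on $\X$ if $q(k)$ metrises the narrow topology for every compatible $k$ in the class. In the conditions below, one element of $S$ may meet several requirements.

\begin{theorem}[Metrising Transforms]\label{thm:class}
Let $\X$ be separable, metrisable and non-compact, and let $q$ be a transform with set of exponents $S$.
\begin{enumerate}
\item $q$ is metrising for bounded \ispd\ kernels iff either $\sum_{n\in S\text{ odd}}1/n=\infty$, or $S$ contains an odd number, an even number other than $\min S$, and a number $\ge4$.
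\item $q$ is metrising for normalised \ispd\ kernels iff either $S$ contains infinitely many odd numbers, or $S$ contains an odd number, an even number, and a number $\ge3$.
\item $q$ is metrising for normalised characteristic kernels iff $S$ contains an even number and an odd number $\ge3$.
\end{enumerate}
The conditions are sufficient on every completely regular Hausdorff space.
\end{theorem}

Each condition provides an odd exponent. So by Lemma~\ref{lem:easy}(ii), for such $q$ and any $k$ in the class, $q(k)$ metrises the narrow topology iff $k$ is compatible.

No monomial is metrising in any of the three cases. For bounded \ispd\ kernels, $t^m+t^n$ with $1\le m<n$ is metrising exactly when $m$ is odd and $n\geq4$ is even. Thus $t+t^4$ works and $t^4+t^5$ does not. The function $\sinh$ works in (i) and (ii), but not in (iii).

\subsection{A Calculus of Moments}

Sufficiency rests on rules that deduce the equality of some moments from that of others. They are proved in Appendix~\ref{app:rules}. The main one is (R2). An even moment of order $n$ yields an isometry between $L^n$ spaces, and for $n\ne2$ such an isometry is multiplicative up to a weight, as in the theorem of Banach and \citet{Lam58}.

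\begin{lemma}\label{lem:rules}
Let $\mu,\nu$ be probability measures on a ball $B$ and let $N=N(\mu,\nu)$. If $\Pi_1$ is dense in $L^p(\mu)$ for all $1\le p<\infty$, then the following rules hold.
\begin{enumerate}[label=(R\arabic*),leftmargin=4em]
\item If $1,2,n\in N$, then $\{1,\dots,n\}\subset N$.
\item If $N$ contains an even $n\ge4$, some $m$ with $0<m<n$, and an odd number, then $\mu=\nu$.
\item If a positive measure $\nu'$ on $B$ of mass at most one agrees with $\mu$ on $\Pi_n$ for all odd $n$, then $\nu'=\mu$.
\end{enumerate}
If $B$ is the unit ball and $\mu$ is carried by the unit sphere, then, with no density assumption:
\begin{enumerate}[label=(R\arabic*),leftmargin=4em,start=4]
\item If $n\in N$, $0\le r\le n$ and $n-r$ is even, then $\int\|z\|^{n-r}v(z)\,d\nu(z)=\mu(v)$ for all $v\in\Pi_r$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Necessity is proved in Appendix~\ref{app:nec}. For sufficiency, suppose that metrisation fails and take $\mu\ne\nu$ from Proposition~\ref{prop:reduce}, so that $S\subset N$. In each case we reach the contradiction $\mu=\nu$.

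(i) Suppose that the series diverges. By M\"untz's theorem, each odd power of $t$ is a uniform limit on $[0,R]$, hence on $[-R,R]$, of combinations of the $t^n$ with $n\in S$ odd. Substituting $t=f(z)$ with $f\in\Pi_1$, we see that $N$ contains all odd numbers, and (R3) applies. Suppose instead that the second condition holds, and let $n\ne\min S$ be an even element of $S$. If $n\ge4$, then (R2) applies. If $n=2$, then $1\in S$. So $\{1,2,3,4\}\subset N$ by (R1), and Lemma~\ref{lem:flat}(i) applies with $c=1$.

For (ii) and (iii), note first the effect of an even number in $S$. Rule (R4) with $r=0$ then shows that $\nu$ is carried by the sphere. By (R4) again, $N$ contains with each $n$ all smaller non-negative integers of the same parity.

(iii) By this observation $\{1,2,3\}\subset N$, and Lemma~\ref{lem:flat}(ii) applies with $c=1$.

(ii) Under the second condition, the observation gives $1,2\in N$. Then $3\in N$ by (R1), and we conclude as in (iii). Under the first condition, fix an odd $r$ and let $n\to\infty$ in (R4) along the odd elements of $S$. The restriction $\nu'$ of $\nu$ to the sphere then agrees with $\mu$ on $\Pi_r$. By (R3), $\nu'=\mu$. So $\nu'$ has mass one, and $\nu=\nu'=\mu$.
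\end{proof}

\section{Conclusion}\label{sec:concl}

\paragraph{Comparison with Earlier Work.}
The question comes from \citet{SS18}, and the closest results are those of \citet{Sri16} and \citet{SBSM23}. They concern $k$ itself and rely on local compactness and on the behaviour of $\HH_k$ at infinity. On Polish spaces, \citet{WD22} and \citet{BSGM24} showed that bounded continuous characteristic kernels control the convergence of \emph{tight} sequences, and the latter gave further conditions on the RKHS that enforce tightness. Theorem~\ref{thm:main} needs none of these hypotheses. It changes the kernel instead, and Theorem~\ref{thm:sharp} shows that no lower power would do.

Squares of kernels appear in \citet{McC25}. Building on a theorem of Shirokov, he shows that the trace distance between second-moment operators metrises the narrow topology, provided that the space embeds as a closed set of rank-one projections and the associated kernel is characteristic. We assume no closedness, and Theorem~\ref{thm:sharp} shows that second moments are then not enough.

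Power series of inner products with all coefficients positive were used by \citet{CS10} to build universal kernels; see also \citet{ZGD24}. When all powers are present, metrisation follows directly from Lemma~\ref{lem:lecam}. The point of Theorem~\ref{thm:main} is that four of them suffice for a characteristic kernel. Parity conditions on the exponents occur in the different problem of strict positive definiteness \citep{Pin04}.

Several tools come from the moment problem. The use of resolvents is due to \citet{Rie23}. For finitely supported measures in finite dimension, Lemma~\ref{lem:flat}(i) is the uniqueness statement for flat moment matrices \citep{CF96}, and the examples of Theorem~\ref{thm:sharp} are classical quadrature rules. Letting mass escape to infinity in order to defeat metrisation follows \citet{SBSM23}.

\paragraph{Open Questions.}
Our results concern transforms of $k$, and do not decide whether a given $k$ itself metrises the narrow topology. Also, the first row of Table~\ref{tab} is not a full classification. For bounded characteristic kernels we have found the least degree and the least number of terms of a metrising transform, but not all admissible sets of exponents. By Proposition~\ref{prop:realise}, a full answer must involve the question of which sets of moments determine all two-point measures on the real line.

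\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:easy}}\label{app:easy}

(i) The kernel $q(k)$ is bounded and continuous, so it is enough to treat $q(t)=t$. Let $P_\alpha\to P$ narrowly and let $\epsilon>0$. Since $P$ is Radon and $\varphi$ is bounded and continuous, some finite-rank orthogonal projection $\pi$ of $\HH_k$ satisfies $P(\|\varphi-\pi\varphi\|_k)<\epsilon$. The integrand is bounded and continuous, so the same inequality eventually holds for $P_\alpha$. Moreover $\pi\Phi_k(P_\alpha)\to\pi\Phi_k(P)$, coordinate by coordinate. Hence $\limsup_\alpha d_k(P_\alpha,P)\le2\epsilon$.

(ii) Let $m\in S$ be odd. The map $x\mapsto\delta_x$ is narrowly continuous, hence continuous for $d_{q(k)}$, and by \eqref{eq:aron} for $d_{k^m}$. So $k^m$ is continuous, and so is its odd root $k$.

Suppose now that $k(x_\alpha,y)\to k(x,y)$ for all $y$, while $x_\alpha$ stays outside an open neighbourhood $U$ of $x$. The vectors $\Phi_{q(k)}(\delta_{x_\alpha})$ are bounded and converge pointwise, hence weakly, to $\Phi_{q(k)}(\delta_x)$. Convex sets have the same weak and norm closures. So $\delta_x$ is a $d_{q(k)}$-limit of finitely supported probability measures on $\X\setminus U$. By complete regularity it is not a narrow limit of such measures, which is a contradiction. \qed

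\subsection{Proof of Lemma~\ref{lem:lecam}}\label{app:lecam}

Let $F:\X\to[0,1]$ be continuous and let $\epsilon>0$. By compatibility, for each $x$ there are $f_1,\dots,f_r\in\HH_k$ and $\delta>0$ such that $F>F(x)-\epsilon$ wherever $\max_i|f_i-f_i(x)|<\delta$. The function
\[
u_x=(F(x)-\epsilon)_+\,\bigl(1-\delta^{-1}\max_i|f_i-f_i(x)|\bigr)_+
\]
satisfies $0\le u_x\le F$ on $\X$, and $u_x>F-2\epsilon$ on a neighbourhood of $x$. Cover a compact set of $P$-measure at least $1-\epsilon$ by finitely many of these neighbourhoods, and let $u$ be the maximum of the corresponding $u_x$. It is a bounded continuous function of finitely many elements of $\HH_k$. Therefore
\[
\liminf_jP_j(F)\ge\lim_jP_j(u)=P(u)\ge P(F)-3\epsilon .
\]
Let $\epsilon\to0$, and apply the same argument to $1-F$. \qed

\subsection{Proof of Proposition~\ref{prop:realise}}\label{app:realise}

\emph{A compactification.} Embed $\X$ in the cube $[0,1]^{\N}$. As $\X$ is not compact, some sequence of distinct points of $\X$ converges to a point $y_\infty\notin\X$ of the cube. Label its first $\#A$ terms $x_a$, $a\in A$, and the others $y_1,y_2,\dots$ These points form a closed discrete subset of $\X$. Choose a sequence $(z_i)$ in $Z$ all of whose tails are dense in $Z$. Tietze's theorem gives a bounded continuous map $u:\X\to\R^d$ with $u(x_a)=a$ and $u(y_i)=z_i$.

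Identify $\X$ with the graph of $u$, and let $\Xb$ be its closure in $[0,1]^{\N}\times\R^d$. This is a compact metrisable space to which $u$ extends continuously. It contains the closed set
\[
W=\{x_a:a\in A\}\cup(\{y_\infty\}\times Z).
\]
We have $W\cap\X=\{x_a:a\in A\}$, and $u$ maps $W$ bijectively onto $A\cup Z$.

\emph{The kernel.} Let $I$ be the space of continuous functions on $\Xb$ that vanish on $W$, and let $(h_l)_{l\ge1}$ be dense in its unit ball. Define a continuous kernel on $\Xb$ by
\[
k_0(x,y)=u(x)\cdot u(y)+\sum_{l\geq1}2^{-l}h_l(x)h_l(y).
\]
If $A\cup Z$ lies in the unit sphere, then $k_0(x,x)$ equals one on $W$ and is positive elsewhere. In that case put $s(x)=k_0(x,x)^{-1/2}$, and otherwise put $s=1$. Let $k(x,y)=s(x)k_0(x,y)s(y)$. This gives (c). In both cases:
\begin{itemize}[noitemsep]
\item $k(x,y)=u(x)\cdot u(y)$ on $W\times W$;
\item $\HH_k$ contains the coordinates of $su$, and $su=u$ on $W$;
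\item $\HH_k$ contains the functions $sh_l$, whose span is uniformly dense in $I$.
\end{itemize}
These functions separate the points of the compact space $\Xb$, so they generate its topology. The restriction of $k$ to $\X$ is therefore bounded and compatible.

\emph{Injectivity.} A measure $\eta\in\Mf$ that annihilates $\HH_k$ annihilates $I$, so it is carried by the points $x_a$. Moreover $\sum_a\eta(\{x_a\})\,a=0$, which proves (b). If $\eta$ annihilates $\HH_{(1+k)^c}$, which contains $1$ and $\HH_k$, then by \eqref{eq:aron} we have $\sum_a\eta(\{x_a\})\,p(a)=0$ for every polynomial $p$ of degree at most $c$. This proves (a).

\emph{Failure of metrisation.} Transport $\mu$ and $\nu$ to measures $P$ and $Q$ on $W$ by the inverse of $u|_W$. Then $P\in\PP$ and $Q\ne P$. On $\Xb$,
\[
d_{q(k)}(P,Q)^2=\sum_{n\in S}a_n\iint(z\cdot z')^n\,d(\mu-\nu)(z)\,d(\mu-\nu)(z')=0 .
\]
Since $\X$ is dense in $\Xb$, there are finitely supported $P_j\in\PP$ that converge narrowly on $\Xb$ to $Q$. Lemma~\ref{lem:easy}(i), applied on $\Xb$, gives $d_{q(k)}(P_j,P)\to0$. If $P_j$ converged narrowly to $P$ on $\X$, it would also do so on $\Xb$, which is impossible. \qed

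\subsection{Proof of Lemma~\ref{lem:rules}}\label{app:rules}

(R1) Choose $g_j\in\Pi_1$ with $g_j\to1$ in $L^2(\mu)$. As $1,2\in N$, we have $\nu((g_j-1)^2)=\mu((g_j-1)^2)\to0$. For $v\in\Pi_{n-1}$ it follows that
\[
\nu(v)=\lim_j\nu(g_jv)=\lim_j\mu(g_jv)=\mu(v).
\]
So $n-1\in N$, and we iterate.

\medskip
(R2) Since $n\in N$ is even, each $f\in\Pi_1$ has the same norm in $L^n(\mu)$ and in $L^n(\nu)$. By density, there is a linear isometry $V:L^n(\mu)\to L^n(\nu)$ with $Vf=f$ for $f\in\Pi_1$. By H\"older's inequality and continuity,
\begin{equation}\label{eq:multi}
\nu(Vf_1\cdots Vf_l)=\mu(f_1\cdots f_l)\qquad\text{for } l\in\{m,n\}\text{ and } f_1,\dots,f_l\in L^n(\mu).
\end{equation}
Put $w=V1$. Then
\[
1=\nu(w^m)\le\nu(|w|^m)\le\nu(w^n)^{m/n}=1 .
\]
The equality case of Jensen's inequality gives $|w|=1$ $\nu$-almost everywhere.

Let $f,g$ be bounded Borel functions on $B$. Then
\[
w^{n-4}\bigl(wV(fg)-Vf\,Vg\bigr)^2=w^{n-2}\,(V(fg))^2-2w^{n-3}\,V(fg)\,Vf\,Vg+w^{n-4}(Vf)^2(Vg)^2 .
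\]
Each of the three products on the right has $n$ factors in the range of $V$. By \eqref{eq:multi}, each has $\nu$-integral $\mu(f^2g^2)$. So the left side has integral zero. As $w^{n-4}=1$, we obtain $V(fg)=w\,Vf\,Vg$. By induction, $Vv=w^{r-1}v$ for $v\in\Pi_r$ and $r\ge1$. Using \eqref{eq:multi} once more,
\begin{equation}\label{eq:flip}
\mu(v)=\nu(w^{n-1}Vv)=\nu(w^rv)\qquad(v\in\Pi_r,\ r\ge1).
\end{equation}

It remains to show that $G=\{w=-1\}$ is $\nu$-null. Let $s\in N$ be odd. For $v\in\Pi_s$, \eqref{eq:flip} gives $\nu(v)=\nu(wv)$, that is, $\int_Gv\,d\nu=0$. Take $v=fg^{s-1}$ with $f,g\in\Pi_1$, and let $f\to1$ in $L^n(\mu)$, so that $f\to w$ in $L^n(\nu)$. We obtain $\int_Gg^{s-1}d\nu=0$. If $s=1$, this says that $\nu(G)=0$. If $s>1$, then $s-1$ is even, so every $g\in\Pi_1$ vanishes $\nu$-almost everywhere on $G$. The same then holds for $w$, which is an $L^n(\nu)$-limit of such functions, and again $\nu(G)=0$. Now \eqref{eq:flip} gives $N=\N$.

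\medskip
(R3) Write $\check\eta$ for the image of a measure $\eta$ under $z\mapsto-z$. The signed measures $\mu-\check\mu$ and $\nu'-\check\nu'$ agree on every $\Pi_n$, so they are equal. Choose $g_j\in\Pi_1$ with $g_j\to1$ $\mu$-almost everywhere, and let $G=\{z:g_j(z)\to1\}$. Then $\mu(G)=1$ and $G\cap(-G)=\emptyset$. Evaluating at $G$ gives $\nu'(G)-\nu'(-G)=1$. So $\nu'$ is a probability measure carried by $G$. Restricting the two signed measures to $G$ gives $\nu'=\mu$.

\medskip
(R4) Let $(f_i)$ be an orthonormal basis of linear forms. The functions $v\,(\sum_{i\le l}f_i^2)^{(n-r)/2}$ lie in $\Pi_n$, and converge boundedly to $\|z\|^{n-r}v(z)$ as $l\to\infty$. The limit equals $v$ $\mu$-almost everywhere. \qed

\subsection{Proof of Necessity in Theorem~\ref{thm:class}}\label{app:nec}

In each case we give measures $\mu,\nu$ to which Proposition~\ref{prop:realise} applies. If $S$ contains no odd number, take $\mu=\delta_1$ and $\nu=\delta_{-1}$ on $\R$. The resulting kernel is normalised and \ispd, so it lies in all three classes. From now on we assume that the set $O$ of odd elements of $S$ is not empty.

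\medskip
(i) If the condition fails, then one of the following two cases occurs.

\emph{Case 1: $S\subset\{1,2,3\}$.} Take the images of the measures \eqref{eq:five} under $t\mapsto(1,t)$. Their moments agree up to degree three, and $A=\{(1,-1),(1,1)\}$ is linearly independent.

\emph{Case 2: $\sum_{m\in O}1/m<\infty$, and $S=O$ or $S=O\cup\{n\}$ with $n$ even and $n<\min O$.} Let $m_0=\min O$ and $R\ge8$. Let $p=\sum_{m\in O}c_mt^m$ be a polynomial. The Clarkson--Erd\H{o}s inequality, applied to $p(Rt)$, gives $|c_m|\le C(2/R)^m\max_{[0,R]}|p|$. Hence
\[
\max_{[0,2]}|p|\le\epsilon_R\max_{[0,R]}|p|,\qquad\text{where }\epsilon_R=2C(4/R)^{m_0}.
\]
Choose $R$ so large that $\epsilon_R\le1/2$ and, if $n$ is present, $\epsilon_RR^n\le1$. The maximum of $|p|$ over $[0,R]$ is then attained in $[2,R]$. So $|p(1)|\le\epsilon_R\max_{[2,R]}|p|$.

By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[2,R]$, of total variation at most $\epsilon_R$, with $\sigma(t^m)=1$ for all $m\in O$. Let $\tau$ be the sum of $\sigma_+$ and of the reflection of $\sigma_-$ in the origin. Then $\tau$ is positive, has mass at most $1/2$, and satisfies $\tau(t^m)=1$ for $m\in O$. If $n$ is present, then $\tau(t^n)\le1$, and we put $\alpha=2^{-n}(1-\tau(t^n))\in[0,1/4]$. Otherwise we put $\alpha=0$. The measures
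\[
\mu=\delta_1,\qquad\nu=\tau+\tfrac\alpha2(\delta_2+\delta_{-2})+(1-\alpha-\tau(\R))\,\delta_0
\]
are probability measures with $S\subset N(\mu,\nu)$. They are carried by $A=\{1\}$ and $Z=[-R,-2]\cup\{0\}\cup[2,R]$.

\medskip
(ii) If the condition fails, then one of the following two cases occurs.

\emph{Case 1: $S\subset\{1,2\}$.} Take the two triangles in $\R^3$ from the proof of Theorem~\ref{thm:sharp}, with $c=1$. The vertices of each are linearly independent unit vectors.

\emph{Case 2: $S=O$ is finite.} Let $M=\max S$, and parametrise the unit circle of $\R^2$ by the angle $\theta$. Let $\mu$ be uniform on the set $A$ of the two points $\theta=0$ and $\theta=\pi+\epsilon$, which are linearly independent for $0<\epsilon<\pi$. For odd $l$,
\[
\gamma_l:=\mu(e^{-il\theta})=(1-e^{-il\epsilon})/2 .
\]
Choose $\epsilon$ so small that $\sum|\gamma_l|<1$, the sum being over odd $l$ with $|l|\le M$. Let $Z$ be a regular $(2M+1)$-gon on the circle, disjoint from $A$. Give its vertex $\theta$ the positive mass
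\[
\nu(\{\theta\})=\frac1{2M+1}\Bigl(1+\sum_{l\text{ odd},\ |l|\le M}\gamma_le^{il\theta}\Bigr).
\]
We have $\sum_{\theta\in Z}e^{il\theta}=0$ for $0<|l|\le2M$. So $\nu$ has mass one, and $\nu(e^{-il\theta})=\gamma_l$ for odd $l$ with $|l|\le M$. On the circle, each element of $\Pi_m$ with $m\in S$ is a combination of these exponentials. Hence $S\subset N(\mu,\nu)$.

\medskip
(iii) If $S$ contains no even number, let $\mu$ and $\nu$ be uniform on $\{(\pm1,0)\}$ and $\{(0,\pm1)\}$. All their odd moments vanish. If $O=\{1\}$, let $\mu$ be uniform on an equilateral triangle inscribed in the unit circle, and let $\nu$ be its reflection in the origin. Their even moments agree and their first moments vanish. In both cases $A$ is affinely independent, so parts (a) and (c) of Proposition~\ref{prop:realise} apply with $c=1$. \qed

\section{Background Material}\label{app:back}

Besides basic functional analysis, we use the following classical facts. For the last two, see \citet[Section~4.2]{BE95}.

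\paragraph{Stieltjes transforms.} Let $\lambda_j,\lambda$ be probability measures on $\R$. If $\int(t-z)^{-1}d\lambda_j(t)\to\int(t-z)^{-1}d\lambda(t)$ for every non-real $z$, then $\lambda_j\to\lambda$ narrowly.

\paragraph{Generalised Vandermonde determinants.} If $0<t_1<\dots<t_r$ and $n_1<\dots<n_r$, then $\det(t_j^{n_i})>0$.

\paragraph{M\"untz's theorem.} Let $O$ be a set of positive integers with $\sum_{m\in O}1/m=\infty$, and let $R>0$. Every continuous function on $[0,R]$ that vanishes at $0$ is a uniform limit of linear combinations of the $t^m$, $m\in O$.

\paragraph{The inequality of \citet{CE43}.} Let $O$ be a set of positive integers with $\sum_{m\in O}1/m<\infty$. There is a constant $C$ such that every polynomial $p=\sum_{m\in O}c_mt^m$ satisfies $|c_m|\le C\,2^m\max_{[0,1]}|p|$ for all $m\in O$.

\end{document}
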